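# Exact Adaptive Generation of Lévy Area and Brownian Signatures for High Order SDE Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an adaptive SDE solver rejects a step, it must subdivide the noise it has already seen. For Brownian increments this is done with the Brownian bridge. Solvers of strong order above $1/2$ also need Lévy areas and higher iterated integrals, and no exact subdivision rule has been available for these, even in two dimensions.

We construct one, for every dimension $d$ and every order of iterated integral. Our generator answers queries at arbitrary real times, chosen adaptively and in any order, and its answers have exactly the joint law of the signature of a single Brownian path. For each fixed order, the expected cost of a subdivision is polynomial in $d$, uniformly over everything generated before. The construction turns Chen's relation into a subcritical branching recursion.

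The generator can also be started from a prescribed increment and Lévy area, which gives exact Brownian bridges on free Carnot groups. As an application, we approximate the maximum of a non-degenerate component of an SDE with non-commutative noise to root mean square error $\epsilon$ at expected cost $O(\epsilon^{-\beta})$, for any $\beta>0$.

## 1 Introduction

Consider an Itô stochastic differential equation (SDE)
$$dZ_t=g_0(Z_t)\,dt+\sum_{i=1}^d g_i(Z_t)\,dW^{(i)}_t,\qquad Z_0=z_0,\quad t\in[0,1],\tag{1}$$
driven by a standard $d$-dimensional Brownian motion. Schemes using only increments of $W$ are in general limited to strong order $1/2$ [CC80]. Higher order schemes [KP92] use the following integrals.

**Definition 1.1.** Let $\widehat W_t=(t,W_t)$ and $m\ge2$. The depth-$m$ *signature* over $[s,t]$ is
$$S_{s,t}=1+\sum_{k=1}^m\int_{s<r_1<\dots<r_k<t}\circ\, d\widehat W_{r_1}\otimes\dots\otimes\circ\, d\widehat W_{r_k}.$$
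The *Lévy area* is the antisymmetric part of the spatial block of its second level.

Chen's relation $S_{s,u}=S_{s,t}S_{t,u}$ merges neighbouring intervals. An adaptive solver needs the reverse operation. Having seen $S_{s,u}$ and rejected the step, it must sample $S_{s,t}$ consistently with what it saw.

This difficulty goes back to Gaines and Lyons. They gave a generator for planar Lévy area [GL94], but had to approximate the areas in their Brownian tree [GL97]. Later structures such as the Virtual Brownian Tree [Li+20] and the Brownian Interval [Kid+21] subdivide increments, and [JFK24] adds the Gaussian space-time and space-time-time areas. Approximations of Lévy area over a single interval are well developed [Wik01, Dav14, MR22, Fos24]. Jelinčič, Tao, Turner, Cass, Foster and Ni [Jel+23] train one using Chen's relation alone, and name its subdivision into two half intervals as an open direction.

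The closest rigorous results address different problems. The $\varepsilon$-strong simulation of [BCD17] refines approximations of a Brownian rough path, but never outputs an area exactly. The exact bridge sampler of [BJL26] requires uniform ellipticity, which fails for the signature. Bridges on the Heisenberg group are sampled approximately in [GHS24].

An exact sampler for one interval would not settle the question. The natural rejection scheme for the two halves succeeds with probability proportional to the density of $S_{s,u}$ at the observed value, and the reciprocal of that density has infinite mean.

### 1.1 Our contributions

We use the real-number model of random variate generation [Dev86]. Arithmetic, comparisons, $\sqrt{\cdot}$, $\exp$, $\log$, memory access, and scalar uniform or Gaussian draws have unit cost. Numerical integration and root finding are not primitives.

A *controller* is a measurable, possibly randomised rule which, given the answers so far, either stops or chooses a further query time in $[0,1]$. It is enough to return $S_{0,t}$ at a query $t$, since $S_{s,t}=S_{0,s}^{-1}S_{0,t}$.

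**Theorem 1.2 (Exact adaptive generation).** *For every $m\ge2$ there are a constant $C$ and an algorithm with the following properties, for every $d\ge1$ and every controller making a random number $n\le n_{\max}$ of queries.*

1. *The query times and answers have exactly the joint law obtained by answering each query $t$ with $S_{0,t}$, for one Brownian motion $W$.*
2. *Apart from operations on a search tree, each query has expected cost at most $Cd^C$, conditionally on the whole past. The total expected cost, including initialisation and searching, is at most $Cd^C(1+\mathbb En)\log(2+n_{\max})$.*

The generator stores a finite-dimensional *label* on each interval. The label determines the signature exactly, yet given the label, the Brownian bridges on $N$ subintervals have a bounded density relative to their unconditional law. Subdivision is then a rejection step.

We use three ingredients of [Jel+23]: separating the increment from the bridge, random sign flips, and Chen's relation as a distributional fixed point equation. We also prove two consequences of the construction. Theorem 6.1 conditions on an externally supplied Lévy area, and Theorem 7.1 treats the maximum of an SDE. The exponent $C$ is large, and we make no claim of practical efficiency.

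### 1.2 Outline and Common Notation

Section 2 describes Chen's relation for bridges and Section 3 defines the labels. Section 4 samples them, and Section 5 subdivides them and proves Theorem 1.2. Sections 6 and 7 contain the consequences. Four technical lemmas are proved in the appendices.

1. $\mathcal T$ is the tensor algebra on $e_0$ (time) and $e_1,\dots,e_d$, truncated above level $m$. We write $x_k$ for level $k$ of $x$, and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms.
2. $\mathfrak h\subset\mathcal T$ is the span of the Lie brackets of lengths $2,\dots,m$. We identify it with $\mathbb R^D$ through an orthonormal basis of homogeneous elements, listing first a basis for the brackets that involve $e_0$.
3. $\varphi$ is the standard Gaussian density in any dimension.
4. $K$ is the least power of two above $K_0(d+1)^{2m}$, so that $D+d\le\sqrt K$. We set
$$N=K^b,\qquad\lambda=N^{-1/4},\qquad q=30\,m!,\qquad Q=mq.$$
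5. The letter $c$ denotes exponents depending only on $m$. The integer $b$ is chosen large in terms of these finitely many exponents, so that in particular $K^c\le N$. Constants $C$ may depend on $m$ and $b$. The constant $K_0$ is chosen last, sufficiently large. None of these depends on $d$.
6. *Polynomial* cost means at most $Cd^C$. An event is *negligible* if, for every $r$, its probability is at most $C_rK^{-r}$ uniformly in $d$ and $K_0$.

## 2 Chen's Relation and Bridge-Flipping

A *lifted bridge* is the process $X$ for which $X_t$ is the signature of $(r,B_r)_{r\le t}$, where $B$ is a standard Brownian bridge. Its endpoint is $X_1=\exp(e_0+Y)$ with $Y\in\mathfrak h$. We call $Y$ its *value* and denote the law of $Y$ by $\mu$.

Let $\theta_{h,w}$ be the automorphism of $\mathcal T$ given by $e_0\mapsto he_0+w$ and $e_i\mapsto\sqrt h\,e_i$. On an interval of length $h$ with increment $w$, the signature process is, after rescaling time, $\theta_{h,w}X$ for a lifted bridge independent of $w$. For $m=2$ this is the expansion $A=H\otimes W-W\otimes H+b$ used in [Jel+23]. To *concatenate* paths on consecutive intervals with given increments, we apply these automorphisms and multiply successively.

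A *skeleton* is a vector $\gamma\in(\mathbb R^d)^N$. With $\bar\gamma$ the mean of its $N$ entries, it assigns the increment $w_j=N^{-1/2}(\gamma_j-\bar\gamma)$ to the $j$th of $N$ equal subintervals, which we call *children*. Put $\theta_j=\theta_{1/N,w_j}$. For $\mathbf y=(y^1,\dots,y^N)\in\mathfrak h^N$ define
$$F(\gamma,\mathbf y)=\log\prod_{j=1}^N\exp\theta_j(e_0+y^j)-e_0,\qquad f(\gamma)=F(\gamma,0).$$
Level $k$ of $F$ has degree at most $k$ in $\gamma$, and at most $k$ in $\mathbf y$. Chen's relation says that
$$F(\gamma,\mathbf y)\sim\mu\quad\text{when }\gamma\sim\varphi\text{ and }\mathbf y\sim\mu^{\otimes N}\text{ are independent.}\tag{2}$$

The *flip* $\iota$ multiplies level $k$ of $\mathfrak h$ by $(-1)^{k-1}$. It corresponds to replacing $B_t$ by $-B_{1-t}$, so it preserves $\mu$. If we reverse the order of $\gamma$ and of $\mathbf y$ and flip each $y^j$, then $F$ is flipped.

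For $\sigma\in\{\pm1\}^N$, let $\sigma\mathbf y$ be obtained by flipping the $y^j$ with $\sigma_j=-1$. We measure sizes by
$$R(\gamma)=1+\max_j|\gamma_j|+\max_{i\le j}\Big|\prod_{i<l\le j}\exp\theta_le_0\Big|,\qquad\Lambda(\mathbf y)=\max\Big(1,\max_{j,k}|y^j_k|^{1/k}\Big).$$

**Lemma 2.1 (Cancellation by flipping).** *For all $\gamma,\mathbf y$, independent uniform signs $\sigma_j$, $2\le k\le m$ and $2\le r\le Q$,*
$$\|F_k(\gamma,\sigma\mathbf y)-f_k(\gamma)\|_{L^r(\sigma)}\le CR(\gamma)^c\Lambda(\mathbf y)^kN^{-1/2}.$$

To compute averages over signs we use a small family, following [Jof74]. Index the children by the field $\mathbb F_N$. Each polynomial $P$ over $\mathbb F_N$ of degree less than $Q$ gives a sign vector, with $\sigma_j$ determined by the first bit of $P(j)$. Let $\langle\cdot\rangle$ denote the average, over these $N^Q$ vectors, of a quantity evaluated at $\sigma\mathbf y$. Any $Q$ of the signs are independent and uniform. Thus $\langle\cdot\rangle$ agrees with the full expectation on polynomials in $\sigma$ of degree at most $Q$.

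## 3 Generator

### 3.1 Latent variables

A *seed* is a standard Gaussian vector $u=(\gamma^\circ,\eta)\in\mathbb R^{2Nd}$. It determines the standard Gaussian skeleton
$$\gamma=\sqrt{1-\lambda^2}\,\gamma^\circ+\lambda\eta.$$
The matrix $\mathrm Df(\gamma^\circ)$ almost surely has rank $D$ (Appendix B). Gram–Schmidt gives $\mathrm Df(\gamma^\circ)=LE^{\mathsf T}$, where $L$ is lower triangular with positive diagonal and $E$ has $D$ orthonormal columns. Set
$$\zeta=E^{\mathsf T}\eta,\qquad\gamma^*=\gamma-\lambda E\zeta,\qquad\ell=(\gamma^\circ,\gamma^*).$$
Then $\zeta$ is standard Gaussian in $\mathbb R^D$ and independent of $\ell$. Define $y(\ell,z)=f(\gamma^*)+\lambda Lz$, and define a polynomial map $p=p_{\ell,\mathbf y}$ of degree at most $m$ by
$$F(\gamma^*+\lambda E\zeta,\mathbf y)=y\big(\ell,\ \zeta+p(\zeta)\big).\tag{3}$$
We use the norm $\|p\|=\max_{\alpha\in\mathcal A}|p(\alpha)|$, where $\mathcal A=\{\alpha\in\mathbb Z^D:\sum_i|\alpha_i|\le m\}$.

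**Definition 3.1.** The variable $\ell$ is *regular* if
$$\max_{\alpha\in\mathcal A}R(\gamma^*+\lambda E\alpha)\le K,\qquad|L|\le K,\qquad|L^{-1}|\le K^{c_1},\qquad\|p_{\ell,0}\|\le N^{-1/5}.$$
A seed is *typical* if $\ell$ is regular, $|\zeta|\le K-1$ and $R(\gamma)\le K$. A *label* is a pair $(\ell,z)$ with $\ell$ regular and $|z|\le K$.

These conditions can all be checked at polynomial cost.

**Lemma 3.2 (Non-degeneracy).** *For a suitable $c_1=c_1(m)$, the event that the seed is not typical is negligible.*

The next lemma expands the density of a polynomial perturbation of a Gaussian vector. Related expansions underlie the couplings in [Dav14].

**Lemma 3.3 (Maps near the identity).** *There is $\delta=K^{-c}$ with the following properties for $|z|\le K$.*

1. *If $\|p\|\le\delta$, then $|p|+|\mathrm Dp|\le K^{-3}$ on $\{|\zeta|\le3K\}$. The equation $\zeta+p(\zeta)=z$ has a unique solution in this ball, and*
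$$J(z,p):=\frac{\varphi(\zeta)}{\varphi(z)\det(I+\mathrm Dp(\zeta))}\in[0.9,1.1].$$
*Both $\zeta$ and $J$ can be computed to guaranteed accuracy $2^{-n}$ at cost $Cd^Cn$.*
2. *There is a polynomial $T(z,p)$ of degree less than $q$ in the coefficients of $p$, computable at polynomial cost, such that for all $p$*
$$\big|J(z,p)\mathbf 1_{\{\|p\|\le\delta/2\}}-T(z,p)\big|\le C(\|p\|/\delta)^q.$$

### 3.2 Open and closed nodes

Consider a node with a seed $u$ and $N$ children. Each child has a value $y^j$ and is either *marked* or *unmarked*. Marks will identify children whose labels have an explicit law. Let $\mathcal U$ be the event that no child is marked, and put
$$\mathcal G=\{\|p_{\ell,\mathbf y}\|\le\delta/2\}\cap\{\Lambda(\mathbf y)\le N\}\cap\mathcal U^c.$$

**Definition 3.4.** The value of the node is $F(\gamma,\mathbf y)$. The node is *open* if $\ell$ is regular, $\mathcal G$ holds, $|\zeta|\le2K$, and $z=\zeta+p(\zeta)$ satisfies $|z|\le K$. It then has label $(\ell,z)$, and its value is $y(\ell,z)$ by (3). Otherwise it is *closed*.

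Large values are controlled by the polynomial weight
$$V(y)=1+\sum_{k=2}^m|y_k|^{Q/k},\qquad\bar V=\int V\,d\mu.$$
We have $\Lambda^Q\le\sum_jV(y^j)$ and $\bar V\le K^c$. Every label satisfies $V(y(\ell,z))\le K^c\le N$.

**Lemma 3.5.** *Fix any values and marks for the children, and let $\Xi=N^{-12}\Lambda^Q+\mathbf 1_{\mathcal U}$.*

1. *For every label, $\langle\mathbf 1_{\mathcal G^c}\rangle+\langle|J\mathbf 1_{\mathcal G}-T|\rangle\le K^c\Xi$.*
2. *For every typical seed, $\langle V(F)\mathbf 1_{\rm closed}\rangle\le K^c\Xi$.*
3. *For every seed, $\langle V(F)\rangle\le C(1+|u|^2)^{n_0}\Lambda^Q$, where $n_0=n_0(m)$ is an integer.*

Let $\nu$ be the measure $\mathbb P(d\ell)\varphi(z)\,dz$ restricted to labels. Its mass satisfies $|\nu|\ge3/4$. Suppose the children are independent of the seed and their values are i.i.d. with law $\mu$. Changing variables from $\zeta$ to $z$ gives
$$\mathbb P\big(\text{open},\ d\ell,\ dz\big)=\rho(\ell,z)\,\nu(d\ell,dz),\qquad\rho(\ell,z)=\mathbb E\big[J(z,p_{\ell,\mathbf y})\mathbf 1_{\mathcal G}\big].\tag{4}$$

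First declare all children marked. Flip invariance of $\mu$ and Lemma 3.5(1) give $\mathbb P(\mathcal G^c\mid\ell)\le K^c\bar VN^{-11}$ for regular $\ell$. By (2) and (4), $\mu$ therefore dominates the image of $\nu/2$ under $y(\ell,z)$.

It follows that there is a law $\bar\mu$ for a pair (value, mark) whose value has law $\mu$ and whose marked part is the image of $\nu/(8|\nu|)$. A mark has probability exactly $1/8$. From now on the children are i.i.d. with law $\bar\mu$, and $\rho$ refers to this choice. Since $\mathbb P(\mathcal U)=(7/8)^N$,
$$0.8\le\rho\le1.1.$$
We mark an open node with probability $1/(8|\nu|\rho)$, and never mark a closed node. By (2) and (4), the node's value and mark again have law $\bar\mu$.

### 3.3 The labelled tree

Place i.i.d. samples of $\bar\mu$ at depth $n$ of the $N$-ary tree. Give all nodes above them independent seeds, and compute upwards. These laws are consistent in $n$, so they define an infinite random tree, as for the recursive tree processes of [AB05]. The subtrees of the root's children are independent copies of the tree, independent of the root's seed.

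By Lévy's construction, the skeletons define a lifted bridge at every node, which is the concatenation of those of its children. Its value is the value of the node. Indeed, the two values have the same joint law with the skeletons of the first $n$ generations, for every $n$, and hence with all skeletons. Since one value is a function of the skeletons, the other is the same function.

The *state* $x$ of a node is its subtree, cut off at the first open node on each branch. It records values and marks, the seeds of closed nodes, and the labels of open nodes. Let $\pi$ be its law.

For every label, define a law $\kappa(\ell,z)$ on paths as follows. Reweight the $N$ independent child subtrees by $J\mathbf 1_{\mathcal G}/\rho$, solve $\zeta+p(\zeta)=z$, and concatenate their lifted bridges with the skeleton $\gamma^*+\lambda E\zeta$. The resulting path ends at $\exp(e_0+y(\ell,z))$.

A *labelled partition* $\mathcal P$ is a finite partition of $[0,1]$ with an increment and a label on each interval. Let $\kappa(\mathcal P)$ be the law of the concatenation of independent paths drawn from the laws $\kappa(\ell,z)$ of its labels. The open nodes of a finite state $x$ form a labelled partition $\mathcal P_x$.

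**Proposition 3.6.**

1. *The open part of $\pi$ is $\rho\nu$, of which $\nu/(8|\nu|)$ is marked. The closed part is $\mathbf 1_{\rm closed}\,\varphi(u)\,du\,\pi^{\otimes N}(d\mathbf x)$, where $\mathbf x$ lists the children's states.*
2. *The flip extends to states, preserving marks and the law $\pi$.*
3. *Given a finite state $x$, the lifted bridge has law $\kappa(\mathcal P_x)$.*

*Proof.* Part (1) restates the construction.

For (2), reverse the order of the children and of the entries of $\gamma^\circ,\eta$ at every node, and flip all values. Write $\mathsf r$ for this reversal. As $\iota$ is diagonal, $(L,E,\zeta,z)$ becomes $(\iota L\iota,\mathsf rE\iota,\iota\zeta,\iota z)$, and $p$ becomes $\iota\circ p\circ\iota$. The quantities $R$, $\Lambda$ and $\|p\|$ are unchanged. Hence $\nu$, $\bar\mu$, $\rho$ and the whole construction are invariant.

For (3), suppose first that the root is open. The change of variables in (4) shows that its child subtrees have conditional density $J\mathbf 1_{\mathcal G}/\rho$, and its mark carries no further information. If the root is closed, that fact is determined by its seed and its children's states. The children's bridges are then conditionally independent, and the claim follows by induction on the height of $x$. ∎

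## 4 Chen Sampling

We now sample $\pi$. The routine produces the weighted law $\pi^V=V\pi/\bar V$. Accepting its output with probability $1/V$ gives a sample of $\pi$ after $\bar V$ calls on average. Discarding marked samples then gives $\pi(\cdot\mid\text{unmarked})$.

**Moments.** Moments of $\mu$ of bounded degree can be computed exactly at polynomial cost. Indeed, $Y=\theta_{1,-W_1}\log S_{0,1}-e_0$ is a polynomial in $S_{0,1}$. The shuffle identity makes its monomials linear in a signature of greater depth, whose mean is $\exp(e_0+\frac12\sum_{i\ge1}e_i^2)$ by Fawcett's formula [FH20, Chapter 3]. We can therefore compute $\bar V$ and
$$\tau(\ell,z)=\mathbb E\,T(z,p_{\ell,\mathbf y}).$$

**Drawing children.** This is the only recursive operation. Choose $j$ uniformly and draw $x^j\sim\pi^V$. With probability $1/2$ draw the other children independently from $\pi$, and otherwise from $\pi(\cdot\mid\text{unmarked})$. The density of $\mathbf x$ relative to $\pi^{\otimes N}$ is
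$$\Theta(\mathbf x)=\frac1{2N\bar V}\sum_jV(y^j)\Big(1+(8/7)^{N-1}\mathbf 1\{x^i\text{ is unmarked for all }i\ne j\}\Big).$$
We have $\Theta\ge\Lambda^Q/(2N\bar V)$, with an additional factor $(8/7)^{N-1}$ on $\mathcal U$. For the exponent in Lemma 3.5, it follows that
$$K^c\Xi\le N^{-10}\Theta.\tag{5}$$
Given a label and such a draw, set
$$\hat\rho=\tau+\frac{\langle J\mathbf 1_{\mathcal G}-T\rangle}{\Theta}.$$
Flip invariance of $\pi$ gives $\mathbb E\hat\rho=\rho$. Lemma 3.5(1) and (5) give $|\hat\rho-\tau|\le N^{-10}$ for every draw. In particular, $\hat\rho\in[1/2,2]$.

**An envelope for closed nodes.** Put $M(u)=N^3(1+|u|^2)^{n_0}$ and $\bar M=\mathbb EM(u)\le N^C$. Under the density $M\varphi/\bar M$, the direction of $u$ is uniform and $|u|^2$ is an explicit finite mixture of chi-squared variables.

Let $M'(u)=N^{-10}$ for typical seeds and $M'(u)=M(u)$ otherwise. Write $H=V(F)\mathbf 1_{\rm closed}$. Then
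$$\langle H\rangle\le M'\Theta,\qquad\mathbb EM'(u)\le2N^{-10}.\tag{6}$$
The first bound follows from Lemma 3.5(2), (3) and (5). The second follows from Lemma 3.2 and Cauchy–Schwarz.

**A coin for marks.** We use the linear Bernoulli factory [Hub16a]: from coins with unknown success probability $\beta\le1/4$, it produces a $2\beta$-coin at bounded expected cost. We apply it with $\beta=1-|\nu|$. Since
$$\frac1{2|\nu|}=\sum_{n\ge0}2^{-n-1}(2\beta)^n,$$
a geometric number of these coins yields a $1/(2|\nu|)$-coin.

---

**Algorithm 1** (Sampling from $\pi^V$). Repeat the following round until it returns. Choose branch O or branch C with probabilities proportional to $2N$ and $\bar M$.

- **O1.** Draw $\ell$ and an independent $z\sim\varphi$. Reject unless $(\ell,z)$ is a label. Continue with probability $V(y(\ell,z))/N$.
- **O2.** Draw $U$ uniformly on $[0,2]$. If $|U-\tau|>N^{-10}$, accept when $U<\tau$. Otherwise draw children and accept when $U<\hat\rho$.
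- **O3.** On acceptance return the open state $(\ell,z)$. Mark it if $U<1/4$ and a $1/(2|\nu|)$-coin succeeds.
- **C1.** Draw $u$ with density $M\varphi/\bar M$. Continue with probability $M'(u)/M(u)$.
- **C2.** Draw children $\mathbf x$ and accept with probability $\langle H\rangle/(M'\Theta)$.
- **C3.** On acceptance choose $\sigma$ from the sign family with probability proportional to $H(u,\sigma\mathbf x)$. Return the closed state $(u,\sigma\mathbf x)$.

---

Flips of stored subtrees are recorded by a bit and carried out when the state is read.

The comparison $U<\hat\rho$ is decided by increasing the accuracy in Lemma 3.3(1) until its outcome is certain, as in the series method [Dev86]. Here $U$ is uniform on an interval of length $2N^{-10}$ and independent of $\hat\rho$, and $1/\Theta\le2N^2$. The accuracy needed is thus $O(\log N)$ bits plus a variable with geometric tails, so the expected cost is polynomial.

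**Theorem 4.1.** *Algorithm 1 returns an exact sample of $\pi^V$ at polynomial expected cost. In particular, states are almost surely finite.*

*Proof.* Suppose first that recursive calls are answered by an oracle for $\pi^V$. We compute the output measure of one round, multiplied by $2N+\bar M$.

Branch O contributes $2N\cdot(V/N)\cdot(\rho/2)\,\nu=V\rho\nu$, with marked part $V\nu/(8|\nu|)$. Branch C contributes $H\varphi(u)\,du\,\pi^{\otimes N}$, because each $\sigma$ preserves $\pi^{\otimes N}$. By Proposition 3.6(1) the sum is $V\pi$. Thus a round succeeds with probability $\bar V/(2N+\bar M)$, and the output has law $\pi^V$.

Since $\int V\,d\nu\le2\bar V$, (6) shows that the expected number of rounds which draw children is
$$\frac{2N^{-10}\int V\,d\nu+\mathbb EM'}{\bar V}\le6N^{-10}.$$
Each draw uses on average at most $1+\frac87N\bar V\le N^2$ calls. A call therefore makes fewer than $1/2$ further calls on average, and its own expected work is polynomial.

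We remove the oracle by the usual argument for recursive samplers [Hub16b]. Use it only at recursion depth $n$. By induction upwards, every call has the correct law, and the expected number of calls at depth $k\le n$ is at most $2^{-k}$. This procedure agrees with the actual algorithm unless depth $n$ is reached, which has probability at most $2^{-n}$. Letting $n\to\infty$ proves termination and exactness. Summing over depths proves the cost bound. ∎

## 5 Subdividing an Interval

Fix a label $(\ell,z)$ and a time $t\in(0,1)$, and let $t\in((j-1)/N,j/N]$.

If $t\ne j/N$, let $r\in(0,1)$ be its relative position in child $j$. A *cut state* for this child consists of an increment $w\sim\mathcal N(0,r(1-r)I_d)$ and two independent samples of $\pi$. They describe the intervals $[0,r]$ and $[r,1]$, with increments $w$ and $-w$. This is another representation of a lifted bridge, and its value is given by Chen's relation. A cut state counts as unmarked.

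---

**Algorithm 2** (Subdivision of $(\ell,z)$ at $t$).

1. Draw $x^i\sim\pi$ independently for $i\ne j$. If one of them is marked and $t\ne j/N$, draw a cut state for child $j$. Otherwise draw $x^j\sim\pi$.
2. Accept with probability $J(z,p_{\ell,\mathbf y})\mathbf 1_{\mathcal G}/2$. On rejection return to step 1.
3. Use Lemma 5.1 to obtain an exact solution of $\zeta+p(\zeta)=z$. Form the labelled partition given by the children and the skeleton $\gamma^*+\lambda E\zeta$.
4. If $t$ is not a partition point, repeat the procedure on the interval containing it.

---

Step 3 needs an argument, because our model cannot solve a polynomial system exactly. We locate the solution approximately, draw it again within a small cube, and let a marked child absorb the change.

**Lemma 5.1 (Exact solution by resampling).** *After step 2, one can modify the label of one child without changing the joint law of the children, and output an exact solution $\zeta$ for the modified children. The expected cost is polynomial, uniformly in $(\ell,z)$ and $t$.*

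*Proof.* On $\mathcal G$ there is a first marked child. Call it $k$, and let $(\ell',z')$ be its label. Let $\omega$ denote all the data drawn in step 1 except $z'$. Before the acceptance test, $z'$ given $\omega$ is a standard Gaussian conditioned on $|z'|\le K$, by Proposition 3.6(1). Write $p^{z'}$ to show the dependence of $p$ on $z'$.

*The equation is explicit in $z'$.* For fixed $\zeta$, the map $z'\mapsto\zeta+p^{z'}(\zeta)$ is a composition of invertible affine maps independent of $\zeta$, the map $\theta_k$, and left and right group translations. The determinant of $\theta_{h,w}$ on $\mathfrak h$ does not depend on $w$, because $\theta_{h,w}=\theta_{h,0}\theta_{1,w/\sqrt h}$ and the last factor is unipotent. In logarithmic coordinates, group translations are triangular with unit diagonal.

The map is therefore a bijection, and the absolute value $\Delta$ of its Jacobian depends on neither $z'$ nor $\zeta$. Undoing the factors solves $\zeta+p^{z'}(\zeta)=z$ as $z'=\psi(\zeta)$. Here $\psi$ is an explicit polynomial map of bounded degree. Its coefficients are at most $N^C$, since $\ell,\ell'$ are regular and $\Lambda\le N$.

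*The density of $\zeta$.* Define
$$\Omega=\{|\zeta|\le2K,\ |\psi(\zeta)|\le K,\ \mathcal G\text{ holds with }z'=\psi(\zeta)\},\qquad\Omega^+=\{|\zeta|<3K,\ \|p^{\psi(\zeta)}\|<\delta\}.$$
By the uniqueness in Lemma 3.3, $\psi$ is injective on $\Omega^+$. Differentiating the equation gives $|\det\mathrm D\psi|=\det(I+\mathrm Dp^{z'})/\Delta$. Hence, on $\Omega^+$,
$$J(z,p^{z'})\varphi(z')\,dz'=\varpi(\zeta)\,d\zeta,\qquad\varpi(\zeta)=\frac{\varphi(\zeta)\varphi(\psi(\zeta))}{\varphi(z)\Delta}.$$
This has three consequences. First, $\int_{\Omega^+}\varpi\le2$. Second, after acceptance and given $\omega$, the solution has density proportional to $\varpi\mathbf 1_\Omega$. Third, the accepted law of $\omega$ has density
$$\frac{\int_\Omega\varpi}{\rho\int_{|z'|\le K}\varphi}\le2\int_\Omega\varpi\tag{7}$$
relative to its proposal law.

*Resampling.* Both $\log\varpi(\zeta)$ and $\|p^{\psi(\zeta)}\|$ are $N^C$-Lipschitz on $\{|\zeta|\le3K\}$. Choose a mesh $N^{-C'}$ so small that every cube meeting $\Omega$ lies in $\Omega^+$, and $\varpi$ varies on it by a factor of at most $2$. Shift the grid by an independent uniform vector.

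The position of the solution within its cube is uniform. Lemma 3.3(1) therefore identifies this cube $\mathcal C$ at polynomial expected cost. Now draw $\zeta$ uniformly in $\mathcal C$, and accept it with probability $\mathbf 1_\Omega(\zeta)\varpi(\zeta)/(2\varpi(\text{centre of }\mathcal C))$. Repeat until acceptance, and set $z'=\psi(\zeta)$.

This resamples the solution from its conditional law given $\omega$, the grid and $\mathcal C$, so the joint law is unchanged. Every quantity in these trials is computed exactly.

Given $\omega$ and $\mathcal C$, the expected number of trials is at most $4\int_{\mathcal C}\varpi/\int_{\mathcal C\cap\Omega}\varpi$. Given $\omega$ and the grid, the cube has probability $\int_{\mathcal C\cap\Omega}\varpi/\int_\Omega\varpi$. Summing over cubes gives at most $8/\int_\Omega\varpi$ trials. By (7), the overall mean is at most $16$. ∎

**Theorem 5.2 (Exact subdivision).** *For every label and every $t\in(0,1)$, Algorithm 2 returns a labelled partition $\mathcal P$ which has $t$ as a partition point and satisfies*
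$$\mathbb E\,\kappa(\mathcal P)=\kappa(\ell,z).$$
*Its expected cost is polynomial, uniformly in $(\ell,z)$ and $t$.*

*Proof.* Attach to each state drawn in step 1 a path with the conditional law in Proposition 3.6(3). Each child, whether cut or not, then carries an independent lifted bridge.

If a child other than $j$ is marked, the weight $J\mathbf 1_{\mathcal G}$ and the solution $\zeta$ depend on child $j$ only through the endpoint of its bridge. Using a cut state on this event therefore does not change the law of the concatenated path. By the definition of $\kappa(\ell,z)$ and Lemma 5.1, steps 1–3 produce a partition satisfying the stated identity.

Step 2 is decided by successive approximation, as in Section 4, and succeeds with probability $\rho/2\ge0.4$. By Theorem 4.1 and Lemma 5.1, steps 1–3 have polynomial expected cost.

Step 4 is needed only if no child other than $j$ is marked. After acceptance this has probability at most $2(7/8)^{N-1}\le1/2$. The number of passes therefore has geometric tails. Each pass preserves the path law in conditional expectation, and bounded convergence gives the identity for the final partition. ∎

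*Proof of Theorem 1.2.* Draw $W_1\sim\mathcal N(0,I_d)$ and $x\sim\pi$. They give a labelled partition $\mathcal P_0$ for which $\mathbb E\kappa(\mathcal P_0)$ is the law of $(S_{0,t})_{t\le1}$. Store the cumulative signature at every partition point. At a query $t$, apply the rescaled Algorithm 2 to the interval containing $t$, unless $t$ is already a partition point. Return the value stored at $t$. By (3), earlier stored values remain valid.

Fix the controller's own randomness, and keep the partition unchanged after it stops. Theorem 5.2 holds for every label and time, so
$$\mathbb E[\kappa(\mathcal P_{k+1})\mid\text{past}]=\kappa(\mathcal P_k).$$
A path drawn from $\kappa(\mathcal P_{n_{\max}})$ therefore has the law of the Brownian signature process. It passes through all stored values. The record of queries and answers is thus the record obtained by running the controller on this path, which proves (1).

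The conditional cost bound is Theorem 5.2. Keep the partition in a balanced search tree supporting splits and joins. If its final size is $\Gamma$, locating an interval and inserting its sorted replacement costs $O(\log(2+\Gamma))$ plus the size of the replacement. Put $A=(1+n_{\max})\mathbb E(2+\Gamma)\le Cd^C(1+n_{\max})^2$. The inequality $\log x\le\log A+x/A$ gives
$$\mathbb E[n\log(2+\Gamma)]\le\mathbb En\,\log A+1,$$
which proves (2). ∎

## 6 Conditioning on a Prescribed Lévy Area

So far the generator has subdivided signatures for which it holds labels. It can also start from values supplied without a label. Let $d\ge2$, and let $\mathsf A$ consist of levels $2,\dots,m$ of the log-signature of $W$ alone on $[0,1]$. For $m=2$ this is the Lévy area.

**Theorem 6.1 (Brownian bridges on free Carnot groups).** *Let $\mathsf p(a\mid w)$ be the density of $\mathsf A$ given $W_1=w$. For every $w$ and $\mathsf p(\cdot\mid w)$-almost every $a$, the generator can be initialised at expected cost at most $\exp(Cd^C)/\mathsf p(a\mid w)$ so that it simulates $W$ conditioned on $(W_1,\mathsf A)=(w,a)$. Subsequent queries obey the bounds of Theorem 1.2.*

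*Proof.* Represent the bridge by a cut state at $1/2$, and consider the trees of its two halves. Partition the probability space into events $\mathcal E_v$, where $v$ is the leftmost open node of least depth in the two trees. Suppose $v$ has depth $k\ge1$. On $\mathcal E_v$, all nodes of depth $k-1$ in the other tree are closed, hence unmarked. The probability that they are all unmarked is $\beta_k=(7/8)^{N^{k-1}}$. Put $\beta_0=1$.

Write the label of $v$ as $(\ell,(z',z''))$, where $z''$ corresponds to brackets without $e_0$. Since $L$ is lower triangular, $z''$ affects only those coordinates of the value of $v$. With everything else fixed, the argument of Lemma 5.1 shows that $z''\mapsto\mathsf A$ is an explicitly invertible map with constant Jacobian $\Delta$. Regularity of $\ell$ gives $1/\Delta\le N^{mD(k+1)}$.

Use the following trial.

1. Choose $v$, giving each node of depth $k$ the probability $r_k=\frac12(1-\frac1{2N})(2N^2)^{-k}$. Draw the midpoint of the bridge.
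2. In the other tree, draw unmarked states at depth $k-1$ and seeds above them. If $k=0$, draw one state from $\pi$ instead.
3. In the tree of $v$, draw the seeds above depth $k$ and all states at depth $k$ except that of $v$. Draw $\ell$ and $z'\sim\varphi$, and solve $\mathsf A=a$ for $z''$. Reject unless this gives a label.
4. Apply the acceptance and marking tests O2–O3 to this label, and reject unless $\mathcal E_v$ holds. Then accept with probability $2\beta_k\varphi(z'')/(\Delta r_kA)$, where $A=16N^{2mD+2}$.

The last number is at most one. Indeed, it is bounded by $8N^{mD}\beta_k(2N^{mD+2})^k/A$, and $\beta_k(2N^{mD+2})^k\le1$ for $k\ge2$.

By Proposition 3.6(1) and the change of variables $z''\mapsto\mathsf A$, multiplying the accepted measure by $A\,da$ gives the joint law of $\mathsf A$ and the cut state. Hence a trial succeeds with probability $\mathsf p(a\mid w)/A$, and its output has the required conditional law. A trial of depth $k$ has expected cost at most $Cd^CN^k$ and probability at most $(2N)^{-k}$, so its mean cost is polynomial. The proof of Theorem 1.2 now applies with this initial partition. ∎

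## 7 SDE Example

For scalar Brownian motion, non-adaptive evaluations approximate the maximum only with order $1/2$ [Rit90], whereas adaptive ones attain every polynomial order [CHH17, GVM18]. Theorem 1.2 extends the latter result to SDEs with non-commutative noise. The search below follows the optimistic bisection idea of [GVM18].

**Theorem 7.1.** *Suppose $g_0,\dots,g_d$ are smooth and bounded with all derivatives bounded, and that $\sum_{i\ge1}(g_i^{(1)})^2$ is bounded away from zero. Count an evaluation of a coefficient or derivative as one operation. For every $\beta>0$ and $\epsilon\in(0,1/2)$ there is an algorithm of expected cost at most $C_\beta\epsilon^{-\beta}$ whose output $\widehat{\mathsf M}$ can be coupled with a solution of (1) so that*
$$\|\widehat{\mathsf M}-\mathsf M\|_{L^2}\le C_\beta\epsilon,\qquad\mathsf M=\max_{t\le1}Z^{(1)}_t.$$
*The constant may depend on the SDE, but not on $\epsilon$.*

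*Proof.* We may take $\beta\le1/2$, and it suffices to obtain the cost $C\epsilon^{-4\beta}$.

*Time near the maximum.* We first show that
$$\mathbb E\,\mathrm{Leb}\{t\le1:Z_t^{(1)}\ge\mathsf M-h\}\le Ch^{2-\beta}.\tag{8}$$
We may assume $h\le1$. A bounded Girsanov transformation removes the drift of $Z^{(1)}$, and by Cauchy–Schwarz an $L^2$ bound under the new measure suffices. Under that measure $Z^{(1)}-Z_0^{(1)}$ is a Brownian motion with a time change whose speed is bounded above and below.

Let $O_i$ be the time this Brownian motion spends in $[(i-2)h,ih]$ before hitting $ih$. By scaling and the strong Markov property, $\|O_i\|_{L^r}\le C_rh^2$ for all $i\ge1$. If $\mathsf M-Z_0^{(1)}\in[(i-1)h,ih)$, the occupation time in (8) is at most $CO_i$. Its $r$th moment is therefore at most
$$C_rh^{2r}\sum_{i\ge1}\mathbb P\big(\mathsf M-Z_0^{(1)}\ge(i-1)h\big)^{1/2}\le C_rh^{2r-1}.$$
Taking $r\ge1/\beta$ proves (8).

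*The algorithm.* The continuous Itô–Taylor scheme of strong order $r$ with $n$ equal steps uses iterated integrals of length at most $2r$, and satisfies $\|\sup_t|\widehat Z_t-Z_t|\|_{L^2}\le Cn^{-r}$ [KP92, Theorem 10.6.3]. Take $n=\lceil\epsilon^{-\beta}\rceil$, an integer $r\ge4/\beta$, and $m=2r$. Once the grid values are known, each further value $\widehat Z_t$ costs one query.

Let $h_k=\epsilon^{-\beta}2^{-k/2}$, and let $k_*$ be the first $k$ with $h_k\le\epsilon$. Start with $[0,1]$. At level $k$, evaluate $\widehat Z^{(1)}$ at the left endpoint of each active interval. Discard those whose value is more than $3h_k$ below the best value seen, and bisect the others. After level $k_*$, return the best value. This never takes more than $C\epsilon^{-3}$ queries.

*Error and cost.* Let $\mathcal E$ be the event that $\sup|\widehat Z-Z|\le\epsilon/2$ and that $Z^{(1)}$ oscillates by at most $h_k$ on every dyadic interval of each level $k\le k_*$. The Burkholder–Davis–Gundy and Markov inequalities give $\mathbb P(\mathcal E^c)\le C\epsilon^6$.

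On $\mathcal E$, an interval containing a maximiser has value at least $\mathsf M-2h_k$, while the best value is at most $\mathsf M+h_k$. Such an interval is never discarded, so the error is at most $2\epsilon$. Outside $\mathcal E$ we use $|\widehat{\mathsf M}-\mathsf M|\le\sup|\widehat Z-Z|+2\sup|Z|$. By Hölder's inequality this contributes $O(\epsilon^{3/2})$ to the $L^2$ error.

On $\mathcal E$, we also have $Z^{(1)}\ge\mathsf M-7h_k$ throughout every surviving interval of level $k$. By (8), their expected number on this event is at most $C2^kh_k^{2-\beta}\le C\epsilon^{-3\beta}$. The event $\mathcal E^c$ contributes $O(\epsilon^3)$ expected queries. Summing over levels and applying Theorem 1.2 gives cost $C\epsilon^{-3\beta}\log^2(1/\epsilon)$. ∎

## 8 Conclusion and Open Directions

Any adaptive method formulated in terms of iterated Brownian integrals can be run exactly. In fixed dimension the overhead is a logarithmic factor, and no commutativity condition or restriction on the step size rule is needed.

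Two questions remain. The first is practical, since our degree in $d$ is far too large for implementation. For $m=2$, the conditionally Gaussian structure of Lévy area may permit much smaller labels. The second concerns Theorem 6.1, whose initialisation bound is exponential in a power of $d$. We do not know whether a typical increment and Lévy area, supplied without a label, can be subdivided in polynomial time.

## References

- [AB05] D. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Ann. Appl. Probab.* 15 (2005).
- [BCD17] J. Blanchet, X. Chen and J. Dong. ε-strong simulation for multidimensional stochastic differential equations via rough path analysis. *Ann. Appl. Probab.* 27 (2017).
- [BJL26] J. Blanchet, J. Jin and H. Liu. Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.
- [CC80] J. M. C. Clark and R. J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In *Stochastic Differential Systems*, Springer, 1980.
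- [CHH17] J. Calvin, M. Hefter and A. Herzwurm. Adaptive approximation of the minimum of Brownian motion. *J. Complexity* 39 (2017).
- [Dav14] A. Davie. KMT theory applied to approximations of SDE. In *Stochastic Analysis and Applications 2014*, Springer.
- [Dev86] L. Devroye. *Non-Uniform Random Variate Generation*. Springer, 1986.
- [FH20] P. Friz and M. Hairer. *A Course on Rough Paths*, 2nd ed. Springer, 2020.
- [Fos24] J. Foster. Approximating the signature of Brownian motion for high order SDE simulation. arXiv:2409.10118.
- [FV10] P. Friz and N. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.
- [GHS24] E. Grong, K. Habermann and S. Sommer. Score matching for sub-Riemannian bridge sampling. arXiv:2404.15258.
- [GL94] J. Gaines and T. Lyons. Random generation of stochastic area integrals. *SIAM J. Appl. Math.* 54 (1994).
- [GL97] J. Gaines and T. Lyons. Variable step size control in the numerical solution of stochastic differential equations. *SIAM J. Appl. Math.* 57 (1997).
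- [GVM18] J.-B. Grill, M. Valko and R. Munos. Optimistic optimization of a Brownian. *NeurIPS*, 2018.
- [Hub16a] M. Huber. Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.* 25 (2016).
- [Hub16b] M. Huber. *Perfect Simulation*. CRC Press, 2016.
- [Jel+23] A. Jelinčič, J. Tao, W. F. Turner, T. Cass, J. Foster and H. Ni. Generative modelling of Lévy area for high order SDE simulation. arXiv:2308.02452.
- [JFK24] A. Jelinčič, J. Foster and P. Kidger. Single-seed generation of Brownian paths and integrals for adaptive and high order SDE solvers. arXiv:2405.06464.
- [Jof74] A. Joffe. On a set of almost deterministic $k$-independent random variables. *Ann. Probab.* 2 (1974).
- [Kid+21] P. Kidger, J. Foster, X. Li and T. Lyons. Efficient and accurate gradients for neural SDEs. *NeurIPS*, 2021.
- [KP92] P. Kloeden and E. Platen. *Numerical Solution of Stochastic Differential Equations*. Springer, 1992.
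- [KS85] S. Kusuoka and D. Stroock. Applications of the Malliavin calculus, Part II. *J. Fac. Sci. Univ. Tokyo* 32 (1985).
- [Li+20] X. Li, T.-K. L. Wong, R. T. Q. Chen and D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.
- [MR22] J. Mrongowius and A. Rößler. On the approximation and simulation of iterated stochastic integrals and the corresponding Lévy areas in terms of a multidimensional Brownian motion. *Stoch. Anal. Appl.* 40 (2022).
- [Nua06] D. Nualart. *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, 2006.
- [Rit90] K. Ritter. Approximation and optimization on the Wiener space. *J. Complexity* 6 (1990).
- [Wik01] M. Wiktorsson. Joint characteristic function and simultaneous simulation of iterated Itô integrals for multiple independent Brownian motions. *Ann. Appl. Probab.* 11 (2001).

## A Proof of the Cancellation Lemma

*Proof of Lemma 2.1.* Write $R=R(\gamma)$ and use the submultiplicative norm $|x|_\Lambda=\sum_k\Lambda^{-k}|x_k|$, in which each $y^j$ has norm at most $m$. Put $G_j=\prod_{l\le j}\exp\theta_le_0$. Inversion acts on signatures by a signed permutation of coordinates, so $|G_j^{-1}|=|G_j|\le R$. Define
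$$u_j=G_{j-1}\,\theta_j\big(\exp(e_0+(\sigma\mathbf y)^j)\exp(-e_0)-1\big)\,G_{j-1}^{-1}.$$
The expression inside $\theta_j$ is $\sigma_jy^j_2$ plus terms of level at least three. On level $k$, the operator norm of $\theta_j$ is at most $(2RN^{-1/2})^k$. The $u_j$ are independent, and
$$|u_j|_\Lambda\le CR^cN^{-1},\qquad|\mathbb Eu_j|_\Lambda\le CR^cN^{-3/2}.$$

Let $P_j=\prod_{l\le j}(1+u_l)$, so that $\exp(e_0+F(\gamma,\sigma\mathbf y))=P_NG_N$. Products of more than $m$ of the $u_l$ vanish, and hence $|P_j|_\Lambda\le CR^c$. Now
$$P_N-1=\sum_jP_{j-1}(u_j-\mathbb Eu_j)+\sum_jP_{j-1}\mathbb Eu_j.$$
The second sum has norm at most $CR^cN^{-1/2}$. The first has the same bound in $L^r$ by Burkholder's inequality, since $|\cdot|_\Lambda$ is within a factor $\sqrt{m+1}$ of a Hilbert norm.

Finally, the truncated logarithm is a polynomial of degree $m$, so it is $CR^c$-Lipschitz on the relevant ball. Thus $|F-f|_\Lambda$ has $L^r$ norm at most $CR^cN^{-1/2}$, and the lemma follows by reading off level $k$. ∎

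## B Proof of the Non-Degeneracy Lemma

We use two standard facts.

**(G)** If $P$ is Hilbert-valued and lies in the sum of the Wiener chaoses of order at most $2m$, then $\|\mathrm D^kP\|_{L^r}\le C_{m,r}\|P\|_{L^2}$ for all $k\ge0$ and $r<\infty$. This follows from hypercontractivity [Nua06, Chapter 1].

**(S)** The signature coordinates of $(t,W_t)$, of $(t,B_t)$ and of their piecewise linear interpolations have moments of every order bounded independently of the partition, also after taking a supremum over time [FV10, Chapters 13 and 15]. A coordinate involves at most $m$ Brownian components, so these bounds are independent of $d$. The corresponding signatures and log-signatures therefore have $L^r$ norms at most $C_rK^{1/4}$.

Steps 2 and 3 below are a form of the Malliavin matrix estimate of [KS85] that tracks the dimension.

*Proof of Lemma 3.2.* **Step 1: upper bounds.** Apply (G), (S), Taylor's formula, Markov's inequality and a union bound. Outside a negligible event, $|\zeta|\le K-1$, $|L|=|\mathrm Df(\gamma^\circ)|\le K$, and
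$$R(\gamma+h)\le K,\qquad|\mathrm Df(\gamma+h)-\mathrm Df(\gamma)|\le K|h|\qquad\text{for all }|h|\le1.\tag{9}$$
The vectors $\gamma$ and $\gamma^\circ$ have correlation $\sqrt{1-\lambda^2}$. The chaos expansion gives $\mathbb E|\mathrm Df(\gamma)-\mathrm Df(\gamma^\circ)|^2\le2m\lambda^2\mathbb E|\mathrm Df(\gamma)|^2$. Hence, outside a negligible event,
$$|\mathrm Df(\gamma)-\mathrm Df(\gamma^\circ)|\le\lambda K.\tag{10}$$

**Step 2: a lower bound in mean.** Let $\mathfrak i=\operatorname{span}(e_1,\dots,e_d)\oplus\mathfrak h$ and $S_t=S_{0,t}$. We claim that
$$\mathbb E\int_0^{1/K}\sum_{i=1}^d(v\cdot S_te_iS_t^{-1})^2dt\ge K^{-c}|v|^2,\qquad v\in\mathfrak i.\tag{11}$$
We have $S_te_iS_t^{-1}=\sum_{|I|<m}S_t^I\operatorname{ad}_Ie_i$, where $I$ ranges over words in $0,\dots,d$ and $\operatorname{ad}_I$ denotes the right-nested bracket.

These brackets span $\mathfrak i$. Brackets with different multisets of letters are orthogonal, and up to relabelling there are only finitely many such multisets. Therefore
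$$\sum_{I,i}(v\cdot\operatorname{ad}_Ie_i)^2\ge|v|^2/C.$$
By Brownian scaling, it now suffices to show that $\mathbb E\int_0^1(\sum_Ia_IS_t^I)^2dt\ge K^{-c}\sum_Ia_I^2$ for all real $a_I$.

Conversion from Stratonovich to Itô integrals is unitriangular with respect to word length and has bounded entries. Its inverse thus has norm at most $K^c$, and we may work with Itô integrals. The Itô integral of the word $0^{n_0}i_10^{n_1}\cdots i_k0^{n_k}$, with all $i_l\ge1$, is the iterated Wiener integral with kernel
$$\prod_{l=0}^k\frac{(t_{l+1}-t_l)^{n_l}}{n_l!},\qquad t_0=0,\quad t_{k+1}=t.$$
Different sequences $(i_1,\dots,i_k)$ give orthogonal integrals. For a fixed sequence, the kernels are linearly independent polynomials in $(t_1,\dots,t_k,t)$, with a Gram matrix independent of $d$. This proves (11).

**Step 3: a lower bound with high probability.** For a Cameron–Martin direction $h$, put
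$$\mathcal Jh=(\mathrm D_hS_1)S_1^{-1}=\int_0^1\sum_iS_te_iS_t^{-1}\,\dot h^{(i)}_t\,dt\in\mathfrak i.$$
Fix a unit vector $v\in\mathfrak i$, and divide the integral defining $|\mathcal J^*v|^2$ into $K$ equal time blocks.

Suppose a block starts at $s$ and $|S_s|\le K$. Conjugation by $S_s$ and its inverse then have operator norms at most $CK^2$ on $\mathfrak i$. By (11), the block has conditional mean at least $K^{-c}$ given the past. By (G) and the Paley–Zygmund inequality, it exceeds half this mean with conditional probability at least $1/C$. Consequently
$$\mathbb P\big(|\mathcal J^*v|<K^{-c},\ \sup_t|S_t|\le K\big)\le(1-1/C)^K.$$

The event $\sup_t|S_t|>K$ is negligible, and on its complement $|\mathcal J|\le K^3$. The unit sphere of $\mathfrak i$ has a net of mesh $K^{-c-3}/2$ with at most $\exp(C\sqrt K\log K)$ points. A union bound shows that, outside a negligible event, $\mathcal J$ has a right inverse of norm at most $K^c$.

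**Step 4: transfer to the skeleton.** Recall that $S_1=\exp\theta_{1,W_1}(e_0+Y)$. Given $v\in\mathfrak h$, choose $h$ with
$$\mathcal Jh=\Big(\frac d{dr}\Big|_{r=0}\exp\theta_{1,W_1}(e_0+Y+rv)\Big)S_1^{-1}.$$
On the event of Step 3, the right side lies in $\mathfrak h$ and has norm at most $K^c|v|$. Its first level vanishes, so $h_1=0$, and therefore $\mathrm D_hY=v$. Thus $\mathrm DY$ has a right inverse of norm at most $K^c$.

Realise the skeleton as $\gamma_j=\sqrt N(W_{j/N}-W_{(j-1)/N})$. Then $Y=F(\gamma,\mathbf y)$, with $\mathbf y\sim\mu^{\otimes N}$ independent of $\gamma$. By (S), all $L^r$ norms of $R$ and $\Lambda$ are at most $C_rK$. Lemma 2.1 and flip invariance give
$$\|Y-f(\gamma)\|_{L^2}\le K^cN^{-1/2}.$$
Both variables lie in the chaoses of order at most $m$. By (G), their Malliavin derivatives differ by at most $K^{c+1}N^{-1/2}$ outside a negligible event.

For large $b$, the least singular value of $\mathrm Df(\gamma)$ is therefore at least $K^{-c}$ outside a negligible event. Since $\gamma^\circ$ has the law of $\gamma$, this gives $|L^{-1}|\le K^{c_1}$, with $c_1$ independent of $b$. It also shows that the polynomial $\det(\mathrm Df\,\mathrm Df^{\mathsf T})$ is not identically zero, so the rank is almost surely $D$.

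**Step 5: conclusion.** As $\mathrm Df(\gamma^\circ)E=L$,
$$p_{\ell,0}(\alpha)=L^{-1}\int_0^1\big(\mathrm Df(\gamma^*+r\lambda E\alpha)-\mathrm Df(\gamma^\circ)\big)E\alpha\,dr.$$
For $\alpha\in\mathcal A$, the points $\gamma^*+r\lambda E\alpha$ are within $2\lambda K\le1$ of $\gamma$. By (9) and (10), they satisfy $R\le K$, and $\|p_{\ell,0}\|\le3mK^{c_1+2}\lambda\le N^{-1/5}$. The seed is therefore typical. ∎

## C Proofs of the Remaining Estimates

*Proof of Lemma 3.3.* Newton's forward difference formula expresses $p$ through its values on $\mathcal A$. It gives $|p(\zeta)|+|\mathrm Dp(\zeta)|\le K^{c_2}\|p\|$ on the complex ball $|\zeta|\le3K$, for some $c_2=c_2(m)$. Set $\delta=K^{-c_2-3}$.

If $\|p\|\le\delta$, even with complex coefficients, then $\zeta\mapsto z-p(\zeta)$ is a contraction of this ball with ratio $K^{-3}$. Its fixed point satisfies $|\zeta-z|\le K^{-3}$. Hence
$$\log J=-\tfrac12\sum_i(\zeta_i^2-z_i^2)-\operatorname{tr}\log(I+\mathrm Dp(\zeta))=O(K^{-2}).$$
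Iterating the contraction gives the required approximations of $\zeta$. It also gives those of $J$, because this expression is $K^c$-Lipschitz in $\zeta$. This proves (1).

For any $p\ne0$, the function $r\mapsto J(z,rp)$ is holomorphic and bounded by $2$ on $|r|<\delta/\|p\|$. Its Taylor coefficient $J_n(z,p)$ is a homogeneous polynomial of degree $n$ in $p$, and Cauchy's estimate gives $|J_n|\le2(\|p\|/\delta)^n$. Put $T=\sum_{n<q}J_n$. If $\|p\|\le\delta/2$, summing the tail gives the bound in (2). Otherwise $|T|\le C(\|p\|/\delta)^q$ directly.

To compute $T$, perform $q$ contraction steps symbolically in the coefficients of $p$. Then expand the logarithm and exponential above, discarding terms of degree at least $q$ throughout. There are polynomially many variables and the degree is fixed, so the cost is polynomial. ∎

*Proof of Lemma 3.5.* By (3),
$$p_{\ell,\mathbf y}(\alpha)=p_{\ell,0}(\alpha)+(\lambda L)^{-1}\big(F(\gamma^*+\lambda E\alpha,\mathbf y)-f(\gamma^*+\lambda E\alpha)\big).$$
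The function $|p_{\ell,\sigma\mathbf y}(\alpha)|^q$ is a polynomial of degree at most $Q$ in $\sigma$. For regular $\ell$, Lemma 2.1 therefore gives
$$\langle|p(\alpha)|^q\rangle^{1/q}\le N^{-1/5}+K^cN^{-1/4}\Lambda^m.$$
Sum over $\mathcal A$ and use $q/5\ge12$ to obtain $\langle(\|p\|/\delta)^q\rangle\le K^cN^{-12}\Lambda^Q$. By the definition of $\mathcal G$ and Lemma 3.3(2),
$$\mathbf 1_{\mathcal G^c}+|J\mathbf 1_{\mathcal G}-T|\le C\big((\|p\|/\delta)^q+N^{-Q}\Lambda^Q+\mathbf 1_{\mathcal U}\big).$$
Averaging proves (1).

Next, for every seed,
$$V(F)\le CR(\gamma)^c+C\sum_{k=2}^m|F_k-f_k|^{Q/k}.$$
Each $Q/k$ is even, so each term of the sum is a polynomial of degree at most $Q$ in $\sigma$. By Lemma 2.1, its average is at most $CR(\gamma)^cN^{-12}\Lambda^Q$.

For a typical seed, $R(\gamma)\le K$, and $\mathcal G$ implies that the node is open because $|\zeta+p(\zeta)|\le K$. Combining these observations with (1) proves (2).

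Finally, the polygon defined by $\gamma$ has length at most $1+|\gamma|\le1+|u|$. Hence $R(\gamma)\le C(1+|u|)^m$, which proves (3). ∎
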